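# A FOURTH-ROOT LAW FOR RLOO WITH PAIRWISE-INDEPENDENT ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise-independent rollouts keep the RLOO gradient unbiased and can lower its variance. We study the best reduction over all such samplers, including those that know the reward. For an arbitrary policy with binary rewards, we compare it with the share of gradient noise explained by the best reward-aligned stratification. The optimum lies between the square and the fourth root of this share, up to constants and terms that vanish with the group size $G$. For autoregressive policies with $H$ nondegenerate tokens and position-wise logits, we determine the optimum up to constants. For every verifier with success probability bounded away from zero and one, the removable fraction of the variance has order $\min\{1,(\log(1+G^2/H)/H)^{1/4}\}$, apart from an $O(1/G)$ term that matters only for $G<H^{1/3}$. A constant reduction beyond that term therefore requires groups exponentially large in the horizon. The matching sampler is exactly pairwise independent and shows that the fourth root is sharp.

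## 1 INTRODUCTION

Group-based policy gradients spend $G$ responses on one update. RLOO subtracts from each reward the mean reward of the other responses (Kool et al., 2019; Ahmadian et al., 2024). It is unbiased whenever every two responses are independent. HO-RLOO (Anonymous, 2026) observed that this condition leaves the laws of triples and quadruples free, and that these laws affect the variance. In a one-token model with success probability $1/G$, its mixture of distinct and shared strata divides the variance by about $G$. The same sampler raises the variance at some other success probabilities. That work leaves open both the transfer to long responses and the value of adapting the sampler to the reward.

Two questions decide how far the principle can go. Which property of a policy and reward allows some pairwise-independent sampler to help? How does the best possible gain depend on the response length?

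The first answer is an inverse theorem. Let $\kappa$ be the normalized gradient variance explained by the best division of the responses into $G$ equally likely strata of constant reward. Up to finite-group terms, the best normalized gain lies between $c\kappa^2$ and $C\kappa^{1/4}$ (Theorem 5). Thus, in large groups, any pairwise-independent sampler that removes a constant share of the noise certifies that a simple stratified mixture does so too.

The second answer is a sharp rate. For a class of history-dependent policies with horizon $H$, the best relative gain is governed by

$$\psi(G,H)=\left(\frac{\log(1+G^2/H)}{H}\right)^{1/4}\tag{1}$$

(Theorem 7). In this class, $G$ strata explain only $O(\log G/H)$ of the noise. The optimal sampler gains much more than this, but its gain still vanishes for large groups of subexponential size.

Our contribution combines two exactly pairwise-independent constructions (Sections 3–4) with bounds that hold for every admissible sampler (Section 5). Appendix A contains the proofs.

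## 2 RELATED WORK

**Dependent rollouts.** The closest work is HO-RLOO (Anonymous, 2026), which introduced the design class and the calibrated stratum mixture. Its variance theorem concerns one sampler in a scalar model. Arithmetic Sampling and QuasiMoTTo preserve the law of each response but not of each pair (Vilnis et al., 2023; Li et al., 2026). CARMS corrects dependent pairs by reweighting (Dimitriev & Zhou, 2021), and Sakib (2026) analyzes groups that share environment noise. These works evaluate particular couplings, whereas we optimize over a class.

**U-statistics and limited independence.** RLOO is a U-statistic, and under iid sampling its leading variance is that of its linear part (Hoeffding, 1948; Zhou et al., 2026). Pairwise-independent sums need not obey the central limit theorem (Janson, 1988). Extremal probabilities under limited independence are studied by Benjamini et al. (2012) and Ramachandra & Natarajan (2022). Our upper bound controls a related quantity: how much of the variance of a vector sum can lie on a rare event.

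**Borrowed techniques.** The inverse theorem uses a marginal-gain argument familiar from greedy maximization (Nemhauser et al., 1978) and the majorant iteration of Rubio de Francia (1984). Prescribing a pair density is a case of the realizability problem (Kuna et al., 2007). Correcting approximate independence by mixing follows an idea of Alon et al. (2003). We prove the versions we need.

## 3 VARIANCE UNDER THE PAIRWISE CONSTRAINT

Fix a prompt. Let $P$ be the response law on a finite set, $R$ the reward, and $s$ the score, so that $\mathbb Es=0$. Put

$$r=R-\mathbb ER,\qquad v=\mathbb Er^2>0,\qquad g=\mathbb E[rs],\qquad \varphi=rs-g.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$. For binary rewards, $p=\mathbb ER$. The members $\tau_1,\dots,\tau_G$ of a group are called lanes. We write $f_i=f(\tau_i)$ and $\bar f=G^{-1}\sum_if_i$. The RLOO estimator is

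$$\widehat g=\frac1{G-1}\sum_i(R_i-\bar R)s_i=\frac G{G-1}\,(g+\bar\varphi-\bar r\,\bar s).\tag{2}$$

**The optimal gain.** Let $\mathcal Q_2$ be the set of group laws under which every pair of lanes has law $P\otimes P$. Each $Q\in\mathcal Q_2$ gives $\mathbb E_Q\widehat g=g$. With $V_Q=\mathbb E_Q|\widehat g-g|^2$, define the absolute and relative gains

$$\Delta_Q=G(V_{\rm iid}-V_Q),\qquad \Delta^*=\sup_{Q\in\mathcal Q_2}\Delta_Q,\qquad \Gamma^*=\frac{\Delta^*}{GV_{\rm iid}}.$$

The law $Q$ may depend on $R$ and $s$. Shuffling the lanes does not change $\widehat g$, so we take $Q$ exchangeable.

**Source of a gain.** Pairwise independence fixes the variance of every sample mean:

$$G\,\mathbb E_Q|\bar f-\mathbb Ef|^2=\|f-\mathbb Ef\|^2.\tag{3}$$

A gain must therefore come from the term $\bar r\,\bar s$ in (2), which is significant only when the group's mean reward is unusual. A good sampler moves the noise of $\bar\varphi$ into such groups, where the baseline cancels part of it.

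## 4 CONSTRUCTING LOW-VARIANCE GROUPS

**Stratification with partial sharing.** A stratification into $m$ strata is a label $Z$, uniform on $\{1,\dots,m\}$ and jointly distributed with $\tau\sim P$. Auxiliary randomness is allowed. For centered $f$, let

$$K_m(f)=\max_Z\ \mathbb E\big|\mathbb E[f\mid Z]\big|^2$$

be the largest variance explained by $m$ strata. A stratification is *aligned* if $R$ is a function of $Z$. For a binary reward with $pG$ an integer, let $K$ be the largest variance of $\varphi$ explained by an aligned stratification into $G$ strata.

Given these strata and $t\in[G^{-1/2},1]$, assign the lanes distinct strata by a uniform permutation. With probability $1/(Gt^2+2t(1-t))$, also draw an independent uniform label $Z$ and move each lane to $Z$ independently with probability $t$. Then draw responses independently within their strata.

On the moving branch, two lanes share a stratum with probability $t^2+2t(1-t)/G$. Their overall sharing probability is therefore $1/G$. By symmetry their labels are independent and uniform, so the sampler belongs to $\mathcal Q_2$. At $t=1$ it is the HO-RLOO mixture applied to whole responses.

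**Attractive and repulsive decoding noise.** The second construction correlates lanes weakly across all $H$ positions. Let $\mathbb S$ be the unit sphere of $\mathbb R^H$ with its uniform law, and let $\Pi$ be the orthogonal projection onto linear functions on $\mathbb S$. A law on $\mathbb S^G$ is *invariant* if it is exchangeable and unchanged by applying one orthogonal map to all lanes.

**Proposition 1 (Calibrated sphere mixture).** *There are absolute constants $c>0$, $H_0$ and a sequence $\eta_H\to0$ with the following property. For $H\ge H_0$ and $G\ge3$, there are $\varepsilon\in(0,1/8]$, $\rho>0$ and invariant laws $\mathsf A,\mathsf B$ such that:*

*(a) Under $\varepsilon\mathsf A+(1-\varepsilon)\mathsf B$, the lanes are pairwise independent.*

*(b) Every centered vector-valued $f$ with $|f|\le1$ satisfies $\mathbb E_{\mathsf A}\langle f(w_1),f(w_2)\rangle\ge\rho(\|\Pi f\|^2-\eta_H)$.*

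*(c) $\rho\min\{\varepsilon G,\sqrt{\varepsilon G}\}\ge c\min\{1,\psi\}$. Moreover, $\varepsilon\ge c$ when $G\le\sqrt H$.*

**Coupling the noise to the reward count.** We use the attractive law $\mathsf A$ when successful responses have small advantages. Write $Y=(1-\bar R)^2$, and let $\mathbb P',\mathbb E'$ condition on $R_1=R_2=1$.

**Lemma 2 (Reward design).** *Let $p\in[\alpha,1-\alpha]$ with $\alpha>0$, let $G\ge3$, and let $0<\varepsilon\le1/8$. There are exchangeable, pairwise-independent Bernoulli($p$) rewards and an event $\mathcal E$, whose probability given the rewards depends only on their sum, such that*

$$\mathbb P'(\mathcal E)=\varepsilon,\qquad \mathbb E'Y-\mathbb E'[Y\mid\mathcal E]\ge c_\alpha\vartheta.$$

*One can take (i) $\vartheta=G^{-1/2}$ with iid rewards, or (ii) $\vartheta=\min\{1,(\varepsilon G)^{-1/2}\}$ if $G\ge G_0(\alpha)$.*

**Algorithm 1** One reward-coupled group

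1. Take $\varepsilon$ from Proposition 1. Draw $R_{1:G}$ and $\mathcal E$ from Lemma 2, using (i) if $G\le\sqrt H$ and (ii) otherwise.
2. Draw $w_{1:G}$ from $\mathsf A$ if $\mathcal E$ occurs, and from $\mathsf B$ otherwise.
3. Set $z_i=\chi_iw_i$, where the $\chi_i$ are independent lengths of standard Gaussian vectors in $\mathbb R^H$. Decode a candidate $\tau_i'$ by inverse CDF from the uniforms $\Phi(z_{i,1}),\dots,\Phi(z_{i,H})$, where $\Phi$ is the normal CDF.
4. If $R_i=R(\tau_i')=1$, output $\tau_i'$. Otherwise output a fresh draw from $P(\cdot\mid R=R_i)$.

**Corollary 3 (Exact pair law).** *The output law of Algorithm 1 belongs to $\mathcal Q_2$.*

*Proof.* Each $w_i$ is uniform on both branches. Given the rewards and the branch, lane $i$ therefore has law $P(\cdot\mid R=R_i)$, and a failing lane is independent of the others. Given only $R_1=R_2=1$, the pair $(w_1,w_2)$ comes from $\varepsilon\mathsf A+(1-\varepsilon)\mathsf B$ and is independent. Finally, the rewards are pairwise independent. □

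**Cost and scope.** Both samplers use the reward, and Algorithm 1 uses reward-conditioned draws. They establish what $\mathcal Q_2$ contains. We do not claim that they save computation.

## 5 HIGHER-ORDER LIMITS

### 5.1 Arbitrary policies

In this subsection $C$ is an absolute constant. Only $\mathbb Es=0$ is required of the score, so the results also cover fixed projections and preconditioners.

**Proposition 4 (General rewards).** *For any real reward and any $\Lambda>0$ with $\Lambda^2\ge\max\{\|\varphi\|^2,v\|s\|^2\}$,*

$$\frac{\Delta^*}{\Lambda^2}\le C\left(\frac{K_G(\varphi)}{\Lambda^2}+\frac{\|\varphi\|_4^4}{\Lambda^4G^2}\right)^{1/4}+\frac CG.$$

For binary rewards, set $L^4=\max_a\mathbb E[|s|^4\mid R=a]$ and assume $L>0$. The scale $vL^2$ is comparable to $GV_{\rm iid}$ whenever the score variance within each reward class is comparable to $L^2$.

**Theorem 5 (Fourth-root law).** *Let $R$ be binary with $p=m/G$ for an integer $2\le m\le G-2$. Put $\kappa=K/(vL^2)\in[0,1]$. For every policy,*

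$$\frac23\kappa^2-\frac C{\sqrt G}\ \le\ \frac{\Delta^*}{vL^2}\ \le\ C\left(\kappa+\frac1G\right)^{1/4}.$$

*The lower bound is achieved by stratification with partial sharing, or by iid sampling when it is negative. In addition, $\Delta^*\ge K-|g|^2-3vL^2/G$.*

The constants do not depend on the vocabulary, horizon, parameter dimension or success probability. In particular, the theorem covers sparse rewards with two expected successes per group.

**Corollary 6 (Effective dimension).** *If $R$ is binary and $\mathbb Ee^{\langle u,s\rangle}\le e^{\lambda|u|^2/2}$ for all $u$, then*

$$\frac{\Delta^*}{vL^2}\le C\left(\frac{\lambda\log G}{L^2}+\frac1{vG^2}\right)^{1/4}.$$

Here $p$ is arbitrary and parameters may be shared across positions. When $vG^2$ is large, a constant gain requires $G$ exponential in the effective dimension $L^2/\lambda$.

### 5.2 Long responses

Fix $\alpha\in(0,1/2]$. Responses have $H$ tokens from a vocabulary with at least two items, and

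$$\pi_\theta(y\mid y_{<t})\propto\pi(y\mid y_{<t})\,e^{\theta_{t,y}},\qquad \pi(y\mid y_{<t})\ge\alpha.\tag{4}$$

The base policy $\pi$ may depend arbitrarily on the prefix. Scores are taken at $\theta=0$.

**Theorem 7 (Sharp horizon law).** *There are $c,C,H_0>0$, depending only on $\alpha$, such that the following holds for $H\ge H_0$ and $G\ge3$. For every policy (4) and every binary reward with $p\in[\alpha,1-\alpha]$,*

$$c\min\{1,\psi(G,H)\}\ \le\ \Gamma^*\ \le\ C\min\{1,\psi(G,H)\}+\frac CG.$$

*Algorithm 1 achieves the lower bound. The term $C/G$ can be omitted if $G\ge H^{1/3}$, or if the tokens are independent under $\pi$.*

**Benefit regimes.** The rate $\psi$ has order $\sqrt{G/H}$ for $G\le\sqrt H$, and order $(\log G/H)^{1/4}$ for $G\ge H$. Removing a fraction $\eta>2C/G$ of the variance requires $G\ge e^{c'\eta^4H}$, with $c'>0$ depending only on $\alpha$.

**Sharpness of the exponent.** Take uniform binary tokens, let the reward be the first token, and set $G=2H$. Equation (10) below gives $\kappa=O(\log H/H)$, while Theorem 7 gives a gain of order $(\log H/H)^{1/4}$. No larger exponent can replace $1/4$ in Theorem 5.

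**The price of the constraint.** In the same example, with any $G$, draw the first tokens independently. Match lanes of equal reward, leaving at most two unmatched, and give matched lanes complementary uniform suffixes. Each lane has law $P$, and RLOO remains unbiased. Matched suffix scores cancel, so the variance ratio to iid is $O(1/G+1/H)$. The exponential requirement thus comes from pairwise independence and is not forced by unbiasedness.

## 6 CONCLUSION

The value of pairwise-independent sampling for RLOO is polynomially equivalent to the noise explained by $G$ aligned strata, up to finite-group terms. For the long responses of Section 5.2, its order is given by (1). Our constants are not optimized, and the results do not contradict the gains measured for HO-RLOO at $G=16$ on a 64-dimensional projection. The sharp horizon law as $p\to0$, and an efficient sampler attaining (1), remain open.

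## REFERENCES

A. Ahmadian et al. Back to Basics: Revisiting REINFORCE Style Optimization for Learning from Human Feedback in LLMs, 2024. arXiv:2402.14740.

N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88, 2003.

Anonymous. Higher-Order Exploration in RLOO with Pairwise-Independent Rollouts, 2026. Submission to ICLR 2027.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On K-wise Independent Distributions and Boolean Functions, 2012. arXiv:1201.3261.

A. Dimitriev and M. Zhou. CARMS: Categorical-Antithetic-REINFORCE Multi-Sample Gradient Estimator. In *NeurIPS*, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

S. Janson. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, 23, 1988.

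W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.

T. Kuna, J. L. Lebowitz, and E. R. Speer. Realizability of point processes. *Journal of Statistical Physics*, 129, 2007.

M. Y. Li, A. Zhan, K. Gandhi, N. D. Goodman, and E. B. Fox. QuasiMoTTo: Quasi-Monte Carlo Test-Time Scaling, 2026. arXiv:2607.01179.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

A. Ramachandra and K. Natarajan. Tight Probability Bounds with Pairwise Independence, 2022. arXiv:2006.00516.

J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *American Journal of Mathematics*, 106, 1984.

N. Sakib. Luck Is Not Skill: When Do Paired Rollouts Help Group-Relative RL of LLM Agents?, 2026. arXiv:2609.24144.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

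L. Vilnis et al. Arithmetic Sampling: Parallel Diverse Decoding for Large Language Models. In *ICML*, 2023.

H. Zhou et al. Demystifying Group Relative Policy Optimization: Its Policy Gradient is a U-Statistic, 2026. arXiv:2603.01162.

## A COMPLETE PROOFS

We first derive two variance identities. Appendices A.2–A.4 treat arbitrary policies, and Appendices A.5–A.8 prove the horizon law. Constants $c,C$ may change between lines. They depend on $\alpha$ in A.5, A.6 and A.8, and are absolute elsewhere.

### A.1 Variance identities

Define

$$\Psi_Q=G\,\mathbb E_Q\big[2\bar r\langle\bar\varphi,\bar s\rangle-\bar r^2|\bar s|^2\big].$$

By (2), $\bar\varphi-\bar r\bar s=\frac{G-1}G(\widehat g-g)-g/G$. Squaring and using (3) gives

$$GV_Q=\frac{G^2}{(G-1)^2}\Big(\|\varphi\|^2-\frac{|g|^2}G-\Psi_Q\Big),\qquad \Delta_Q=\frac{G^2}{(G-1)^2}(\Psi_Q-\Psi_{\rm iid}).\tag{5}$$

Next let $\Xi$ and $\Theta$ be the averages of $r_is_j$ and $\langle\varphi_i,s_j\rangle$ over ordered pairs $i\ne j$. Then $\widehat g-g=\bar\varphi-\Xi$. In both $\mathbb E\langle\bar\varphi,\Xi\rangle$ and $\mathbb E[\bar r\Theta]$, the terms involving only two lanes vanish, because $r,s,\varphi$ are centered. The three-lane terms agree. Hence

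$$GV_Q=\|\varphi\|^2-2G\,\mathbb E_Q[\bar r\Theta]+G\,\mathbb E_Q|\Xi|^2.\tag{6}$$

Under iid sampling the middle term vanishes, and the last equals $(v\|s\|^2+|g|^2)/(G-1)$. Since $|g|^2\le v\|s\|^2$, substitution in (5) gives

$$|\Psi_{\rm iid}|\le3\Lambda^2/G\tag{7}$$

for $\Lambda$ as in Proposition 4. For binary rewards, $\|\varphi\|^2+|g|^2=\|rs\|^2\le vL^2$ and $\|s\|\le L$, so we may take $\Lambda^2=vL^2$.

### A.2 From a bounded kernel to strata

A kernel $W$ acts by $Wf(y)=\mathbb E_{x\sim P}[W(y,x)f(x)]$.

**Lemma 8.** *Let $m\ge2$ be an integer. Let $W$ be symmetric, with $0\le W\le m$ and operator norm at most $2$ on $L^2(P)$. Every centered vector-valued $f$ satisfies*

$$\langle f,Wf\rangle\le C\|f\|\sqrt{K_m(f)}.$$

*Proof.* Normalize $\|f\|=1$ and write $k=K_m(f)$.

**1. Small cells.** Let $C_1,\dots,C_n$ be disjoint sets with $n\le m/2$. Put $a_j=P(C_j)$ and $b_j=\mathbb E[f\mathbf 1_{C_j}]$. We claim that

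$$\sum_j\frac{|b_j|^2}{a_j+1/m}\le16k.\tag{8}$$

Discard null cells, and give cell $j$ its own $n_j=\lceil ma_j/4\rceil$ labels. This uses at most $3m/4$ labels. Toss an independent coin with success probability $1/4$. On success, a point of $C_j$ receives one of its cell's labels uniformly, so each label receives mass at most $1/m$.

Fill these labels to mass $1/m$ using the coin's failure event, independently of the point. Spread the remaining mass evenly over the unused labels. Since $f$ is centered, its mean on a label of cell $j$ is $mb_j/(4n_j)$. Thus $k\ge\sum_jm|b_j|^2/(16n_j)$, and $n_j\le ma_j+1$ proves (8).

**2. A bound for all bounded weights.** For vectors $u_1,\dots,u_n$, set

$$F=\max\Big\{0,\max_j\big(2\langle f,u_j\rangle-|u_j|^2\big)\Big\},\qquad J=\mathbb EF-\frac1m\sum_j|u_j|^2.$$

Let $J_n$ be the maximum of $J$, with $J_0=0$. It is attained because $F\le|f|^2$. Assign each point with $F>0$ to a maximizing index. For the resulting cells,

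$$J=\sum_j\big[2\langle b_j,u_j\rangle-(a_j+1/m)|u_j|^2\big].$$

At a maximizer, $u_j=b_j/(a_j+1/m)$, since otherwise this replacement would increase $J$. For $n\le m/2$, (8) then gives $J_n\le16k$. Also $\sum_j|u_j|^2/m\le J_n$, so $\mathbb EF\le32k$.

As $\lfloor m/2\rfloor\ge m/3$, some $n<\lfloor m/2\rfloor$ has $J_{n+1}-J_n\le48k/m$. Fix the function $F$ of a maximizer for this $n$. Adding any vector $u$ to its list shows that

$$\mathbb E\big(2\langle f,u\rangle-|u|^2-F\big)_+\le(|u|^2+48k)/m.$$

For a function $0\le q\le m$, it follows that $\mathbb E[q(2\langle f,u\rangle-|u|^2-F)]\le|u|^2+48k$. Optimizing over $u$ yields

$$|\mathbb E[qf]|^2\le(1+\mathbb Eq)\,(48k+\mathbb E[qF]).\tag{9}$$

**3. Summing over scales.** Let $h=\sum_{j\ge0}(W/4)^j(1+|f|)$. Then $h\ge1+|f|$, $\|h\|\le4$ and $Wh\le4h$. For $\ell\ge0$, let $\mathbf 1_\ell$ be the indicator of $\{2^\ell\le h<2^{\ell+1}\}$. Symmetry of $W$ lets us charge each pair to its higher level:

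$$\langle f,Wf\rangle\le2\,\mathbb E\sum_{\ell:\,2^\ell\le h}h\,|W(f\mathbf 1_\ell)|.$$

Apply (9) with $q=W(y,\cdot)\mathbf 1_\ell$. By Cauchy–Schwarz, the right side is at most $2\sqrt{S_1S_2}$, where

$$S_1=\mathbb E\sum_{2^\ell\le h}h2^\ell(1+W\mathbf 1_\ell)\le\mathbb E[2h^2+hWh]\le96,$$

$$S_2=\mathbb E\sum_{\ell\ge0}h2^{-\ell}\big(48k+W(F\mathbf 1_\ell)\big)\le96k\,\mathbb Eh+2\,\mathbb E\Big[F\,\frac{Wh}h\Big]\le640k.$$

The second line uses $\sum_\ell2^{-\ell}\mathbf 1_\ell\le2/h$ and symmetry. □

### A.3 Upper bounds for arbitrary policies

Fix $Q\in\mathcal Q_2$ and define

$$\omega=\min\{1,\bar r^2/v\},\qquad I(f)=G\,\mathbb E[\omega|\bar f|^2].$$

By (3), $\mathbb E\omega\le1/G$, and $I(f)\le\|f\|^2$ for centered $f$.

Where $\bar r^2\le v$, the bracket defining $\Psi_Q$ is at most $2\sqrt{v\omega}\,|\bar\varphi||\bar s|$. Elsewhere it is at most $|\bar\varphi|^2=\omega|\bar\varphi|^2$. Therefore

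$$\Psi_Q\le2\sqrt v\,\|s\|\sqrt{I(\varphi)}+I(\varphi)\le3\Lambda\sqrt{I(\varphi)}.$$

By (5) and (7), it remains to bound $I(\varphi)$. Put

$$D(x)=\mathbb E[\omega\mid\tau_1=x],\qquad W(x,y)=(G-1)\,\mathbb E[\omega\mid\tau_1=x,\tau_2=y].$$

Because the pair law is $P\otimes P$,

$$I(f)=\mathbb E[D|f|^2]+\langle f,Wf\rangle.$$

The kernel $W$ is symmetric and lies in $[0,G]$. For scalar $f$,

$$|\langle f,Wf\rangle|\le I(|f|)\le2G\,\mathbb E\omega\,(\mathbb E|f|)^2+2\operatorname{Var}|f|\le2\|f\|^2,$$

so its operator norm is at most $2$. For the diagonal term, (3) and $\mathbb E\omega^2\le1/G$ give

$$\operatorname{Var}D=\mathbb E[\omega(\bar D-\mathbb ED)]\le\sqrt{\operatorname{Var}D}\,/G.$$

Hence $\|D\|\le\sqrt2/G$ and $\mathbb E[D|f|^2]\le\sqrt2\,\|f\|_4^2/G$.

*Proof of Proposition 4.* Lemma 8 gives $I(\varphi)\le C\Lambda\sqrt{K_G(\varphi)}+\sqrt2\,\|\varphi\|_4^2/G$. □

*Proof of the upper bound in Theorem 5.* Take $\Lambda^2=vL^2$. Let $p_a=P(R=a)$ and $P_a=P(\cdot\mid R=a)$. Decompose $\varphi=\varphi_*+\varphi_0+\varphi_1$, where

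$$\varphi_*=\mathbb E[\varphi\mid R],\qquad \varphi_a=\mathbf 1_{\{R=a\}}(\varphi-\varphi_*).$$

Let $K^{(a)}$ be $K_{Gp_a}(\varphi_a)$ computed under $P_a$. Then $K=\|\varphi_*\|^2+\sum_ap_aK^{(a)}$. In particular, $I(\varphi_*)\le K$.

The restriction of $p_aW$ to class $a$ is bounded by the integer $Gp_a\ge2$, and it has operator norm at most $2$ on $L^2(P_a)$. Applying Lemma 8 under $P_a$ and converting back to $P$ gives

$$\langle\varphi_a,W\varphi_a\rangle\le C\|\varphi_a\|\sqrt{p_aK^{(a)}}\le C\Lambda\sqrt K.$$

Also $\|\varphi_a\|_4\le2\|rs\|_4\le2v^{1/4}L$. Since $\sqrt I$ is a seminorm and $\kappa\le1$,

$$I(\varphi)\le C\Lambda^2\Big(\sqrt\kappa+\frac1{G\sqrt v}\Big).$$

The assumption on $m$ implies $v\ge1/G$, which finishes the proof. □

*Proof of Corollary 6.* For a stratification into $G$ strata, let $e_j$ be a unit vector along $\mathbb E[rs\mid Z=j]$. For $b\ge0$, the explained variance of $\varphi$ is at most

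$$\mathbb E[r^2\langle s,e_Z\rangle^2]\le vb+\sum_j\mathbb E(\langle s,e_j\rangle^2-b)_+\le vb+4G\lambda e^{-b/(2\lambda)}.$$

Taking $b=2\lambda\log(2G/v)$ gives

$$K_G(\varphi)\le2\lambda v\,(1+\log(2G/v)).\tag{10}$$

If $v\ge G^{-2}$, apply Proposition 4 with $\Lambda^2=vL^2$ and $\|\varphi\|_4\le2v^{1/4}L$. Otherwise use $\Delta^*\le GV_{\rm iid}\le3vL^2$. □

### A.4 The gain from partial sharing

We prove the lower bounds in Theorem 5. Use an optimal aligned stratification and write $f_Z=\mathbb E[f\mid Z]$, so that $r_Zs_Z=\varphi_Z+g$. Off the moving branch, $\bar r=0$, so only that branch contributes to $\Psi_Q$.

For $t=1$, the moving branch has probability $1/G$, and on it $\bar r\bar s=\bar\varphi+g$. Thus

$$\Psi_Q=\mathbb E\big[|\bar\varphi|^2\mid\text{moving}\big]-|g|^2\ge K-|g|^2.$$

With (5), (7) and $\Delta^*\ge0$, this proves the last assertion of the theorem.

If $v\le1/8$, then $\varphi_*=(1-2p)rg/v$ gives $K\ge(1-4v)|g|^2/v\ge4|g|^2$. Hence $\Psi_Q\ge3K/4$, which suffices.

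Now suppose $v>1/8$. We may assume $\kappa\ge G^{-1/2}$, since otherwise the claimed bound is negative for $C\ge1$. Take $t=\kappa$. On the moving branch, index the lanes by their original strata. Given $Z$ they are independent, and for centered $f$ their means average to $tf_Z$.

Independent centered vectors satisfy $\mathbb E|\sum_{i\le G}X_i|^4\le3G\sum_i\mathbb E|X_i|^4$. Consequently $\|\bar f-tf_Z\|_4\le C\|f\|_4/\sqrt G$ on this branch. Apply this to $r,\varphi,s$. Hölder's inequality and $t\ge G^{-1/2}$ give

$$\Psi_Q=\frac{Gt^2}{Gt^2+2t(1-t)}\Big[2tK-t^2(K+|g|^2)+O(L^2/\sqrt G)\Big].$$

The prefactor lies in $[2/3,1]$. Since $K+|g|^2\le vL^2$, the bracket is at least $vL^2(\kappa^2-C/\sqrt G)$. Equations (5) and (7) complete the proof. □

### A.5 The horizon upper bound

Under (4), $s_{t,y}=\mathbf 1_{\{y_t=y\}}-\pi(y\mid y_{<t})$. Thus $|s|^2\le2H$ and $\|s\|^2\ge\alpha H$. Hoeffding's lemma, applied at each position, gives $\mathbb Ee^{\langle u,s\rangle}\le e^{|u|^2/4}$. It follows that $|g|^2\le1/8$ and $GV_{\rm iid}\asymp H$.

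Conditionally on $\tau_1$, the same estimate shows that $\langle\varphi_1,s_2\rangle$ is subgaussian at scale $\sqrt H$. By convexity, for an absolute $c_1>0$ and all $b\ge0$,

$$\|(|\Theta|-b)_+\|\le\|(|\langle\varphi_1,s_2\rangle|-b)_+\|\le C\sqrt H\,e^{-c_1b^2/H}.$$

On the other hand, $G(G-1)\Theta=G^2\langle\bar\varphi,\bar s\rangle-\sum_i\langle\varphi_i,s_i\rangle$. By (3), $\mathbb E|\Theta|\le CH/G$. Splitting $|\Theta|$ at $b$ gives

$$G\,\mathbb E[\bar r\Theta]\le\sqrt G\,\|\Theta\|\le C\sqrt{bH}+C\sqrt{GH}\,e^{-c_1b^2/H}.$$

Take $b=0$ if $G^2\le H$, and $b^2=H\log(1+G^2/H)/(4c_1)$ otherwise. In both cases the right side is at most $CH\psi$. By (6),

$$\Delta_Q\le CH\psi+G\big(\mathbb E_{\rm iid}|\Xi|^2-\mathbb E_Q|\Xi|^2\big)\le CH\psi+CH/G.\tag{11}$$

Together with $\Gamma^*\le1$, this is the upper bound of Theorem 7. If $G\ge H^{1/3}$, then $1/G\le C\min\{1,\psi\}$.

It remains to treat independent tokens with $G<H^{1/3}$. Let $b_j$ be the mean of $r_i$ over $i\ne j$, so that $\Xi=G^{-1}\sum_jb_js_j$. Then

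$$G\,\mathbb E_Q|\Xi|^2=\mathbb E[b_1^2|s_1|^2]+(G-1)\,\mathbb E[b_1b_2\langle s_1,s_2\rangle].$$

Here $|b_j|\le1$, $\mathbb Eb_1^2=v/(G-1)$ and $\mathbb E\langle s_1,s_2\rangle^2\le H$. Independence of the tokens gives $\operatorname{Var}|s|^2\le CH$. By Cauchy–Schwarz, the display equals $v\|s\|^2/(G-1)+O(\sqrt{GH})$ for every $Q\in\mathcal Q_2$. The difference in (11) is therefore $O(H\psi)$. □

### A.6 The reward design

*Proof of Lemma 2(i).* Under $\mathbb P'$, we have $Y=X^2/G^2$ with $X\sim\mathrm{Binomial}(G-2,1-p)$. Since $\operatorname{Cov}(X^2,X)\ge\mathbb EX\operatorname{Var}X$, Cauchy–Schwarz gives $\operatorname{Var}'Y\ge c/G$. As $Y$ is a Lipschitz function of $X/G$, its fourth central moment is at most $C/G^2$. Hölder's inequality now gives $\mathbb E'|Y-\mathbb E'Y|\ge c/\sqrt G$.

Let $\mathcal E$ have conditional probability

$$\varepsilon\big(1+\mathbf 1_{\{Y<\mathbb E'Y\}}-\mathbb P'(Y<\mathbb E'Y)\big).$$

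Then $\mathbb P'(\mathcal E)=\varepsilon$ and $\mathbb E'Y-\mathbb E'[Y\mid\mathcal E]=\frac12\mathbb E'|Y-\mathbb E'Y|$. □

*Proof of Lemma 2(ii).* Exchangeable binary rewards are pairwise-independent Bernoulli($p$) variables exactly when their sum $N$ has mean $Gp$ and variance $Gv$. Put

$$d=\min\big\{\alpha G,\sqrt{Gv/(4\varepsilon)}\big\}.$$

For large $G$, we have $d^2\ge2Gv$ and $d\ge4$. Choose $Gp-d$, $Gp$ or $Gp+d$ with probabilities $q,1-2q,q$. Round randomly to an adjacent integer $N$, preserving the mean.

Rounding adds at most $1/4$ to the variance $2qd^2$. By continuity, some $q\in[Gv/(4d^2),Gv/(2d^2)]$ gives variance exactly $Gv$. In particular, $\varepsilon\le q\le1/4$.

Conditioning on $R_1=R_2=1$ multiplies probabilities by $N(N-1)/(G(G-1)p^2)$. For large $G$, the top outcome then has probability at least $\varepsilon$, and the middle outcome has probability at least $1/3$. On the top outcome, $Y$ is smaller than on either other outcome by at least

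$$\frac{d-2}G\Big(1-p-\frac1G\Big)\ge\frac{cd}G\ge c'\vartheta.$$

Obtain $\mathcal E$ by thinning the top outcome with an independent coin so that $\mathbb P'(\mathcal E)=\varepsilon$. □

### A.7 The sphere construction

We prove Proposition 1. All densities are relative to uniform measure. An invariant pair law is determined by the law of the overlap $u=\langle w_1,w_2\rangle$. For independent lanes, this law $\sigma$ has Lebesgue density proportional to $(1-u^2)^{(H-3)/2}$, and $\sigma(|u|>x)\le2e^{-Hx^2/2}$.

In each range of $G$, we choose $\varepsilon\ge c/G$, $\rho\ge c/\sqrt H$ and an invariant pair density $M$ satisfying (b) and (c). We then construct invariant laws $\mathsf A_0,\mathsf B_0$ whose pair densities are within $\delta=G^{-5}H^{-1}$, in $L^1$, of

$$M\qquad\text{and}\qquad\frac{1-\varepsilon M}{1-\varepsilon}.\tag{12}$$

The second target may take negative values. The first step shows that such approximations suffice.

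**1. Making the pair law exact.** Let $Q_0=\varepsilon\mathsf A_0+(1-\varepsilon)\mathsf B_0$ have pair density $b$, so that $\|b-1\|_1\le\delta$. Write $n_2=\binom G2$ and

$$A(w_{1:G})=\prod_{i<j}\min\{1,1/b(w_i,w_j)\}.$$

The measure $A\,Q_0$ has pair density at most one. Its mass is $1-e$ for some $e\le n_2\delta$. If $e=0$, nothing is needed. Otherwise write its pair density as $1-eD$. Then $D$ is an invariant probability density, so its marginals are uniform.

Define a filler group by drawing a uniformly chosen pair of lanes from $D$ and all other lanes independently and uniformly. Its pair density is $(D+n_2-1)/n_2$. On both branches, keep the sampled group with probability $A/(1+(n_2-1)e)$, and otherwise replace it by a filler group. This defines $\mathsf A$ and $\mathsf B$.

The overall replacement probability is $n_2e/(1+(n_2-1)e)$. The mixture therefore has pair density

$$\frac{(1-eD)+e(D+n_2-1)}{1+(n_2-1)e}=1,$$

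which proves (a). Under $\mathsf A_0$, replacement has probability at most $n_2^2\delta/\varepsilon\le C/H=o(\rho)$. So (b) is preserved.

**2. Prescribing overlaps in a small group.** Let $2\le n\le H^{3/4}$. Let $\nu$ be a law with $d\nu/d\sigma\le H$ and mean in $[-1/(2n),1/4]$. We construct an invariant law on $\mathbb S^n$ whose overlap law is within $4e^{-H^{3/4}}$ of $\nu$ in total variation.

Form a symmetric $n\times n$ matrix with unit diagonal and independent entries of law $\nu$ above the diagonal. Its expectation has smallest eigenvalue at least $1/2$. Its centered entries have subgaussian norm at most $B=C\sqrt{\log H/H}$.

A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and of subgaussian norm at most $B$ has operator norm at most $CB(\sqrt n+x)$, with probability at least $1-4e^{-x^2}$ (Vershynin, 2018, Corollary 4.4.8). With $x=H^{3/8}$, this bound is below $1/2$ for large $H$.

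Our matrix is therefore positive semidefinite except with the stated probability. When it is, realize it as a Gram matrix in $\mathbb R^H$ and apply a uniform orthogonal map. Otherwise use independent lanes.

**3. The range $G\le H^{3/4}$.** Put

$$\zeta=\log(\mathrm e+G^2/H),\qquad \varepsilon=c_0\min\Big\{1,\frac{\sqrt{H/\zeta}}G\Big\},$$

where $c_0\le1/8$ is a small absolute constant. Then $\zeta/2\le\log(1/\varepsilon)\le\zeta+\log(1/c_0)$, and $\varepsilon\ge H^{-1/2}$ for large $H$.

Let $M$ equal $1/\varepsilon$ on the upper tail of $u$ of $\sigma$-mass $\varepsilon$, and zero elsewhere. Let $\rho$ be the mean overlap under $M$. The density of $\sqrt Hu$ under $\sigma$ is comparable to the normal density on $[-H^{1/4},H^{1/4}]$. Together with the tail bound, this gives

$$\rho\asymp\sqrt{\log(1/\varepsilon)/H}.$$

Hence $G\varepsilon\rho\le Cc_0\sqrt{1+\log(1/c_0)}\le1/4$ for small $c_0$. The targets in (12) are probability densities with mean overlaps $\rho$ and $-\varepsilon\rho/(1-\varepsilon)\ge-1/(2G)$. Step 2, with $n=G$, supplies $\mathsf A_0$ and $\mathsf B_0$.

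By the Funk–Hecke formula, $M$ acts as a scalar on the spherical harmonics of each degree. In degree one the scalar is $\rho$. Each higher-degree space has dimension at least $H^2/2$, and $\|M\|^2=1/\varepsilon$. The higher eigenvalues thus have magnitude at most $\sqrt{2/\varepsilon}/H\le2H^{-3/4}=o(\rho)$. This proves (b).

Finally, $\varepsilon G\ge c_0$ and

$$\rho\sqrt{\varepsilon G}\ge c\min\big\{\sqrt{G/H},(\zeta/H)^{1/4}\big\}\ge c\psi.$$

Also $\varepsilon\ge c_0/2$ when $G\le\sqrt H$. This proves (c).

**4. The attractive law for $G>H^{3/4}$.** Put

$$a=10^{-3}\min\big\{1,\sqrt{\log G/H}\big\},\qquad \frac\varepsilon{1-\varepsilon}=\frac1{16aG}.$$

Let $\mathsf A_0$ be the law of the directions of $\sqrt a\,X_0+\sqrt{1-a}\,X_i$, for independent standard Gaussian vectors $X_0,\dots,X_G$. Let $M$ be its pair density.

Gaussian correlation $a$ multiplies the Hermite component of degree $j$ by $a^j$. Hence $T=(M-1)/a$ annihilates constants and satisfies $0\preceq T\preceq\mathrm{Id}$. The degree-one Hermite component of $X/|X|$ has squared norm $(\mathbb E|X|)^2/H\ge1/2$. The mean overlap $\rho$, which is the eigenvalue of $M$ on linear functions, therefore lies in $[a/2,a]$. All other eigenvalues are nonnegative, so (b) holds.

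For large $H$, we have $\varepsilon\le1/8$, $\varepsilon G\ge1$ and $\rho\sqrt{\varepsilon G}\ge c\sqrt a\ge c'\min\{1,\psi\}$. This proves (c).

The density $M$ is a conditional expectation of the Gaussian pair likelihood ratio. With $k=400$, Jensen's inequality and a Gaussian integral give

$$\|M\|_k\le\big[(1-a^2)^{k-1}(1-(k-1)^2a^2)\big]^{-H/(2k)}\le e^{kHa^2}\le G^{1/100}.$$

Consequently

$$\|T\|_k\le C\sqrt H\,G^{1/100}.\tag{13}$$

The second target in (12) is now $1-T/(16G)$. We approximate it in two ranges.

**5. The repulsive law for $H^{3/4}<G\le H^8$.** Let $n=\lfloor H^{3/4}\rfloor$. Split the lanes at random into $\lfloor G/n\rfloor$ blocks of size $n$, leaving the remainder as singletons. Sample the blocks independently.

Two lanes share a block with probability $q\ge n/(4G)$. Within a block we therefore need the pair density $1-\beta T$, where $\beta=1/(16qG)\le1/(4n)$. This function is at most $1+\beta/a\le2$, and its mean overlap is $-\beta\rho/a\in[-1/(4n),0]$. By (13), its negative part has mass at most

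$$\|\beta T\|_k^k\le\big(CH^{-1/4+8/100}\big)^{400}\le H^{-50}.$$

Take its positive part, normalize, and apply Step 2. The total $L^1$ error is below $H^{-41}\le\delta$.

**6. The repulsive law for $G>H^8$.** Now (13) gives $\|T\|_k\le G^{1/8}$. Set $n=\lceil G/2\rceil$, $\ell=G-n$ and $\beta=(G-1)/(16n)\le1/8$. Define the invariant operator

$$U=\beta T\Big(\mathrm{Id}+\sqrt{\mathrm{Id}-(1-1/\ell)\beta T}\Big)^{-1}.$$

It annihilates constants and solves $2U-(1-1/\ell)U^2=\beta T$. Since $U^2=TST$ for an operator $S$ of norm at most one, its kernel satisfies $|U^2(x,y)|\le\|T(x,\cdot)\|\,\|T(y,\cdot)\|$. The equation for $U$ then gives

$$\|U\|_k\le\|T\|_k+\|T\|_k^2\le2G^{1/4}.$$

Draw $w_1,\dots,w_n$ independently and uniformly, and put $h(x)=\ell^{-1}\sum_{i\le n}U(x,w_i)$. Given these lanes, draw the remaining $\ell$ lanes independently from the normalized positive part of $1-h$. Finally shuffle all lanes.

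First compute with the signed density $1-h$. A pair with one lane from each stage has density $1-U/\ell$. A pair from the second stage has density $1+nU^2/\ell^2$. After shuffling, the pair density is

$$1+\frac{-2nU+n(1-1/\ell)U^2}{G(G-1)}=1-\frac T{16G}.$$

Taking the positive part and normalizing changes $1-h$ by $2e$ in $L^1$, where $e=\int(h-1)_+$. Both $e$ and $e^2$ are at most $\int|h|^k$. The pair density therefore changes in $L^1$ by at most $\mathbb E[4e+4e^2]\le8\,\mathbb E\int|h|^k$.

For fixed $x$, the summands of $h(x)$ are independent and centered. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\int|h|^k\le\big(C\sqrt n\,\|U\|_k/\ell\big)^k\le C'G^{-100}.$$

The error is below $\delta$ for large $H$. This completes the proof of Proposition 1. □

### A.8 The horizon lower bound

Let $Q$ be the output law of Algorithm 1, and put $\xi=s-\mathbb E[s\mid R]$. Since $\mathbb E[s\mid R]=rg/v$,

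$$\widehat g=\frac{G\bar R(1-\bar R)}{(G-1)v}\,g+\frac1{G-1}\sum_i(R_i-\bar R)\xi_i.\tag{14}$$

The second term has mean zero given the rewards, so the variances of the two terms add.

**Terms determined by the reward count.** By (3), the first term contributes $O(1)$ to $GV_Q$, since it is an $O(1)$-Lipschitz function of $\bar R$. With $\sigma_a^2=\mathbb E[|\xi|^2\mid R=a]\le2H$, the diagonal part of the second term contributes

$$\frac{G^2}{(G-1)^2}\,\mathbb E\big[\bar R(1-\bar R)^2\sigma_1^2+\bar R^2(1-\bar R)\sigma_0^2\big].$$

If $G\le\sqrt H$, the rewards are iid and both contributions equal their iid values. Otherwise they differ from those values by $O(1+H/G)=O(\sqrt H)$, because the first two moments of $\bar r$ are fixed and $|\mathbb E\bar r^3|\le1/G$. In that range $H\min\{1,\psi\}\ge cH^{3/4}$, so the difference is negligible.

**Cross terms.** Only pairs of successful lanes contribute. Given its direction $w$, a successful lane has mean residual

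$$f(w)=\mathbb E_\chi\big[R(\tau')\,(s(\tau')-g/p)\big].$$

This function is centered and satisfies $|f|\le C\sqrt H$. Put $\gamma=\mathbb E_{\mathsf A}\langle f(w_1),f(w_2)\rangle$. By Proposition 1(a), the same expectation under $\mathsf B$ is $-\varepsilon\gamma/(1-\varepsilon)$. The cross terms in (14) therefore contribute

$$-\frac{G^2p^2}{G-1}\cdot\frac{\varepsilon\gamma}{1-\varepsilon}\,\big(\mathbb E'Y-\mathbb E'[Y\mid\mathcal E]\big)\tag{15}$$

to $GV_Q$. Under iid sampling they vanish.

**Correlation with the decoding noise.** It remains to show that $\gamma\ge c\rho H$. Let item $1$ come first in the decoding order, and write $\pi_t=\pi(1\mid y_{<t})\in[\alpha,1-\alpha]$. For a candidate decoded from the standard Gaussian vector $z=\chi w$,

$$\mathbb E[s_{t,1}z_t\mid z_{<t}]=-\Phi'(\Phi^{-1}(\pi_t))\le-c.$$

After these conditional means are subtracted, $\sum_ts_{t,1}z_t$ is a martingale sum with second moment at most $H$. Hence, for every verifier,

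$$\mathbb E\Big[R\sum_ts_{t,1}z_t\Big]\le-cpH+\sqrt H.$$

Since $\mathbb E|w-z/\sqrt H|^2\le2/H$ and $|g|/p\le C$, it follows that $\sum_t\mathbb E[f_{t,1}(w)w_t]\le-c\sqrt H$ for large $H$. Here $w_t$ denotes coordinate $t$ of $w$. The functions $\sqrt H\,w_t$ are orthonormal, so

$$\|\Pi f\|^2\ge H\sum_t\big(\mathbb E[f_{t,1}w_t]\big)^2\ge\Big(\sum_t\mathbb E[f_{t,1}w_t]\Big)^2\ge cH.$$

Proposition 1(b), applied to $f/(C\sqrt H)$, gives $\gamma\ge c\rho H$ for $H\ge H_0(\alpha)$.

When $G\le\sqrt H$, we have $\varepsilon\ge c$. Thus in both cases Lemma 2 bounds the last factor of (15) below by $c\min\{1,(\varepsilon G)^{-1/2}\}$. By Proposition 1(c), the cross terms reduce $GV_Q$ by at least

$$cH\rho\min\{\varepsilon G,\sqrt{\varepsilon G}\}\ge c'H\min\{1,\psi\}.$$

Dividing by $GV_{\rm iid}\asymp H$ completes the proof of Theorem 7. □
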